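\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sdp}{sdp}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\clip}{clip}

\title{On the Exact Price of Robustness for Quadratic Threshold Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that labeled data in $\R^n$ is classified correctly by a degree-$2$ polynomial threshold function (PTF) under all $\ell_\infty$ perturbations of size $\delta$. Awasthi, Dutta and Vijayaraghavan showed how to learn, in polynomial time, a degree-$2$ PTF that withstands perturbations of size $\delta/O(\sqrt{\log n})$. We ask \emph{(i) must the loss in the radius grow with the dimension?} and \emph{(ii) what is the smallest loss that an efficient learner can achieve?}

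We show that the optimal loss is an absolute constant $\gamma^*$, defined by a Grothendieck-type inequality, with $1.331\le\gamma^*\le1.504$. Specifically, we (a) give a polynomial time proper learner for every factor above $\gamma^*$, (b) rule out such a learner for every factor below $\gamma^*$ unless $NP=RP$, and (c) extend the method to degree-$3$ PTFs with a loss of $O(n^{1/6})$. The first result conflicts with a super-constant lower bound stated in the earlier work, and we identify the step of that proof which fails.
\end{abstract}

\section{Introduction}

A classifier is \emph{adversarially robust} at an example if it keeps predicting the right label when the example is slightly perturbed. Even when a perfectly robust classifier exists, finding one may be intractable. Awasthi, Dutta and Vijayaraghavan~\cite{ADV} proposed to measure this difficulty by the loss in the perturbation radius. Their learner is promised that some function in a class is correct under all $\ell_\infty$ perturbations of size $\delta$. It has to output a function in the same class that has small error under perturbations of size $\delta/\gamma$. They achieved $\gamma=1$ for linear classifiers and, as their main algorithmic result, $\gamma=O(\sqrt{\log n})$ for degree-$2$ polynomial threshold functions (PTFs).

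Their learner repeatedly searches for adversarial examples to its current hypothesis. This search contains the Quadratic Programming problem, which is unlikely to have a constant factor approximation~\cite{ABHKS}. A learner, however, is free to choose a hypothesis whose robustness is easy to verify. \emph{Is robust learning easier than finding adversarial examples? If so, which optimization problem determines its price?} We answer both questions for degree-$2$ PTFs.

\medskip\noindent\textbf{Our Contributions}

\smallskip\noindent\textbf{A Two-Sided Optimization Problem.}
Near a negative example the adversary maximizes the polynomial, and near a positive example it minimizes it. Adding a constant to the polynomial moves slack from one side to the other, so only the \emph{sum} of the two optimal values matters to the learner. The quadratic parts of the two problems are $A$ and $-A$ for the same matrix $A$, and as a result the errors made in rounding their semidefinite programming (SDP) relaxations can be made to cancel. We define $\gamma^*$ as the integrality gap of the sum, measured in the radius, and show that $\sqrt{K_G}\le\gamma^*\le1.504$, where $K_G$ is the real Grothendieck constant (Theorem~\ref{thm:gap}).

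\smallskip\noindent\textbf{Robust Learning with Constant Loss.}
For every $\gamma>\gamma^*$, a single convex program learns degree-$2$ PTFs with loss $\gamma$ under any distribution (Theorem~\ref{thm:learn}). This replaces the factor $O(\sqrt{\log n})$ of \cite[Corollary 5.5]{ADV} by $1.51$, in the same model. A super-constant lower bound for this task is stated in \cite[Theorems 6.1 and 6.3]{ADV}. Remark~\ref{rem:error} gives a counterexample to the completeness of that reduction.

\smallskip\noindent\textbf{Matching Computational Hardness.}
For every $\gamma<\gamma^*$, no polynomial time learner in this model achieves loss $\gamma$ unless $NP=RP$, even if it may err on $1\%$ of the distribution (Theorem~\ref{thm:hard}). The learner is not required to certify its output or to detect failure. Thus $\gamma^*$ is the exact threshold, although, as with $K_G$, we do not have a closed form for it.

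\smallskip\noindent\textbf{Extension to Degree Three.}
Learning PTFs of higher degree was left open in~\cite{ADV}. We give a proper learner for degree-$3$ PTFs with $\gamma=O(n^{1/6})$ (Theorem~\ref{thm:cubic}).

\smallskip\noindent\textbf{Paper Outline.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:opt} studies the two-sided problem. It is turned into a learner in Section~\ref{sec:learn} and into a lower bound in Section~\ref{sec:hard}. Section~\ref{sec:cubic} treats degree three, and Section~\ref{sec:future} lists open problems.

\section{Related Work}\label{sec:related}

The closest work is~\cite{ADV}. From it we take the model, the SDP relaxation, the view of robust learning as a convex program over coefficients, and the idea of using examples to pin down the coefficients of every consistent PTF. To our knowledge its factor $O(\sqrt{\log n})$ was the best known. The work of~\cite{MHS} shows that VC classes are robustly learnable by improper rules, without regard to running time. The works of~\cite{MGDS,DKM} study efficient robust learning of halfspaces with noise. The recent works of~\cite{LV,LMV} give agnostic learners that are robust to $\ell_2$ perturbations under log-concave or Gaussian marginals, whereas we make no assumption on the marginal.

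Another line of work concerns quadratic forms on the cube. The SDP for the maximum has a logarithmic integrality gap~\cite{CW,AMMN}. It is known that the gap is constant for the maximum minus the minimum of a homogeneous form; see Nesterov~\cite{Nes} and Friedland and Lim~\cite{FL}. We need a version with two unrelated linear terms and no loss in the objective value. Our rounding adapts the Gaussian truncation method of Rietz~\cite{Rietz} (see also~\cite{AN}) so that it preserves nonzero means exactly, and our constant $1.504$ is the square root of his bound $2.261$ on $K_G$. The bound $K_G\ge1.773$ is due to Heilman, Jones and Malavolta~\cite{HJM}. For cubic forms, approximation factors of about $\sqrt n$ appear in~\cite{KN}, and with certificates in~\cite{HKPT}.

On the hardness side, Raghavendra and Steurer~\cite{RS} converted integrality gaps for Grothendieck's problem into reductions from Unique Games~\cite{Khot}, building on~\cite{KKMO,MOO}. Appendix~\ref{app:ug} follows their approach, except that one matrix has to encode two SDP solutions with nonzero means. We use the recent proof of the Unique Games Conjecture~\cite{UG} as a black box. Our last step prunes a self-reduction tree for SAT, an argument from the study of selective and membership comparable sets~\cite{Selman,Ogihara}.

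\section{Model and Preliminaries}\label{sec:model}

Write $B(r)=[-r,r]^n$ and $(t)_+=\max(t,0)$. A degree-$d$ PTF is a function $\sgn(f)$ where $f$ is a real polynomial of degree at most $d$ and $\sgn(0)=1$. The largest absolute value of a coefficient of $f$ is denoted $\|f\|$. The following two definitions are those of~\cite{ADV}.

\begin{definition}[Robust error]
For a distribution $D$ on $\R^n\times\{\pm1\}$, let
\[
\err_{\delta,D}(f)=\Pr_{(x,y)\sim D}\big[\exists z\in B(\delta):\ \sgn(f(x+z))\ne y\big].
\]
\end{definition}

\begin{definition}[Approximately robust learning]
Degree-$d$ PTFs are \emph{$\gamma$-approximately robustly learnable} if there is a randomized polynomial time algorithm with the following guarantee. It receives $\delta,\varepsilon,\eta>0$ and $\poly(n^d,1/\varepsilon,1/\eta)$ samples from $D$. Whenever some $f$ of degree at most $d$ has $\err_{\delta,D}(f)=0$, with probability at least $1-\eta$ it returns $g$ of degree at most $d$ with $\err_{\delta/\gamma,D}(g)\le\varepsilon$.
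\end{definition}

The degree $d$ is a constant. Inputs are rational, running time is measured in their total bit length, and $2^{\poly}$ denotes $2$ raised to a polynomial in that length.

\begin{lemma}\label{lem:vc}
Fix $r>0$. With probability at least $1-\eta$ over $\poly(n^d,1/\varepsilon,\log(1/\eta))$ samples, every $g$ of degree at most $d$ that has zero $r$-robust error on the sample satisfies $\err_{r,D}(g)\le\varepsilon$.
\end{lemma}
\begin{proof}
The event that $g$ makes a robust error at $(x,y)$ is an existential formula over the reals. It has $n$ quantified variables and $O(n)$ inequalities, each of degree at most $d+1$ in $x,y,z$ and the coefficients of $g$. Classes defined by such formulas have VC dimension polynomial in the number of variables~\cite{GJ}. The realizable VC bound~\cite{BEHW}, applied to these events, gives the claim.
\end{proof}

\section{A Two-Sided Polynomial Optimization Problem}\label{sec:opt}

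Let $\mathcal M(r)$ be the set of pairs $(\mu,S)$, with $\mu\in\R^n$ and $S$ symmetric, such that $S\succeq\mu\mu^T$ and $S_{ii}\le r^2$ for all $i$. For a symmetric matrix $A$ and a vector $b$, put
\[
\opt_r(A,b)=\max_{z\in B(r)}\ z^TAz+b^Tz,\qquad
\sdp_r(A,b)=\max_{(\mu,S)\in\mathcal M(r)}\ \langle A,S\rangle+b^T\mu .
\]
The second quantity is the relaxation used in~\cite{ADV}. It satisfies $0\le\opt_r\le\sdp_r$, is convex in $(A,b)$, and can be computed to $p$ bits of precision in time polynomial in $p$ and the input length. The two-sided versions are
\[
W_r(A,b,b')=\opt_r(A,b)+\opt_r(-A,b'),\qquad
\tW_r(A,b,b')=\sdp_r(A,b)+\sdp_r(-A,b').
\]

\begin{definition}\label{def:gamma}
$\gamma^*$ is the infimum of all $\gamma\ge1$ such that $\tW_1(A,b,b')\le W_\gamma(A,b,b')$ for all triples $(A,b,b')$ in all dimensions.
\end{definition}

\begin{theorem}\label{thm:gap}
$1.331\le\sqrt{K_G}\le\gamma^*\le1.504$.
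\end{theorem}

The value $W_r$ is continuous and nondecreasing in $r$. Also $W_r(A,b,b')=r^2W_1(A,b/r,b'/r)$, and likewise for $\tW$. Hence
\begin{equation}\label{eq:gap}
\tW_r(A,b,b')\le W_{\gamma r}(A,b,b')\qquad\text{for all }r>0\text{ and }\gamma\ge\gamma^*.
\end{equation}

The upper bound rests on a one-dimensional rounding lemma. Let $\zeta$ be a standard Gaussian with density $\phi$, and let $a=0.67448\ldots$ satisfy $\Pr[|\zeta|\le a]=1/2$. Set
\[
s_0=\frac1{2a}=0.7413\ldots,\qquad
\rho^2=\frac{2\phi(a)}{a}-\frac12=0.4422\ldots,\qquad
\nu=s_0^2-\rho^2=0.1072\ldots
\]

\begin{lemma}\label{lem:round}
Let $X$ be a Gaussian random variable, of any mean, with $\E X^2\le s_0^2$. There is a function $Z$ of $X$ with values in $[-1,1]$ such that
\[
\E[Z-X]=0,\qquad \E[(Z-X)X]=0,\qquad \E(Z-X)^2\le\nu .
\]
\end{lemma}

We derive the theorem first and prove the lemma afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
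Let $(\mu,S)$ attain $\sdp_\rho(A,b)$. Let $S'\succeq0$, with diagonal entries at most $1$, attain $\sdp_1(A,0)$. Take a Gaussian vector $X$ with $\E X=\mu$ and $\E XX^T=S+\nu S'$. Then $\E X_i^2\le\rho^2+\nu=s_0^2$, so Lemma~\ref{lem:round} applied to each coordinate gives a random point $Z\in B(1)$.

Put $U=Z-X$. The variable $U_i$ is a function of $X_i$ that is orthogonal to $1$ and to $X_i$. Since $\E[X_j\mid X_i]$ is affine in $X_i$, we get $\E U_iX_j=0$ for all $i,j$. Moreover, $\E UU^T$ is positive semidefinite with diagonal entries at most $\nu$. Therefore
\begin{align*}
\opt_1(A,b)\ge\E[Z^TAZ+b^TZ]
&=\langle A,S+\nu S'\rangle+b^T\mu+\langle A,\E UU^T\rangle\\
&\ge\sdp_\rho(A,b)+\nu\sdp_1(A,0)-\nu\sdp_1(-A,0).
\end{align*}
Add the same inequality for $(-A,b')$. The terms containing $\nu$ cancel, which leaves $W_1\ge\tW_\rho$. By scaling, $\gamma^*\le1/\rho<1.504$.

For the lower bound take $b=b'=0$, and let $A$ be the matrix of a bilinear form $(x,x')\mapsto x^TMx'$. Negating $x'$ exchanges $A$ and $-A$. So $W_\gamma$ is $2\gamma^2$ times the maximum of $x^TMx'$ over sign vectors, and $\tW_1$ is twice its vector relaxation. The supremum over $M$ of the ratio of the relaxation to the maximum is $K_G$ by definition. Thus $(\gamma^*)^2\ge K_G$, and $K_G\ge1.773$ by~\cite{HJM}.
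\end{proof}

To handle nonzero means we show that centered Gaussians are the worst case, by the classical argument for densities that cross twice.

\begin{lemma}\label{lem:convex}
Let $Y$ be Gaussian with $\E Y^2=t^2$. Let $\varphi:[0,\infty)\to\R$ be continuous and convex, of at most linear growth. Then $\E\varphi(Y^2)\le\E\varphi(t^2\zeta^2)$.
\end{lemma}
\begin{proof}
Let $Y$ have mean $\mu$ and variance $\sigma^2$. If $\sigma=0$ this is Jensen's inequality, and if $\mu=0$ it is an equality. Otherwise let $p$ and $p_0$ be the densities of $Y^2$ and $t^2\zeta^2$. Then
\[
\log\frac{p(y)}{p_0(y)}=\text{const}-\frac y2\Big(\frac1{\sigma^2}-\frac1{t^2}\Big)+\log\cosh\frac{\mu\sqrt y}{\sigma^2}.
\]
This is concave in $y$, because $\tanh(x)/x$ decreases on $(0,\infty)$, and it tends to $-\infty$. Hence $\{p\ge p_0\}$ is a bounded interval, and it has positive length since both densities integrate to $1$. Let $\ell$ be the affine function that agrees with $\varphi$ at its endpoints. Then $(\varphi-\ell)(p-p_0)\le0$ everywhere. The two densities have the same mean, so $\int\ell\,(p-p_0)=0$, and therefore $\int\varphi\,(p-p_0)\le0$.
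\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
If $X$ is constant take $Z=X$. Otherwise let $\mathcal L$ be the span of $1$ and $X$ in $L_2$. Let $\clip(x)$ be the point of $[-1,1]$ nearest to $x$, and let $\psi(x)=(|x|-1)_+^2=(x-\clip(x))^2$, so that $\psi'(x)=2(x-\clip(x))$. Consider
\[
J(Y)=\E\psi(Y)-\|Y-X\|_2^2,\qquad Y\in\mathcal L .
\]
Lemma~\ref{lem:convex} with $\varphi(y)=-\sqrt y$ gives $\E|Y|\ge\sqrt{2/\pi}\,\|Y\|_2$. Together with $\psi(x)\le(|x|-1)^2$ this yields $J(Y)\le1-2(\sqrt{2/\pi}-s_0)\|Y\|_2$. As $s_0<\sqrt{2/\pi}$, the maximum of $J$ is attained at some $Y$. Put $Z=\clip(Y)$.

The derivative of $J$ at $Y$ in a direction $V\in\mathcal L$ is $2\E[(X-Z)V]$. It vanishes, so $Z-X$ is orthogonal to $\mathcal L$, which gives the first two claims. By Pythagoras,
\[
\|Z-X\|_2^2=\|Y-Z\|_2^2-\|Y-X\|_2^2=J(Y).
\]
Let $h(t)=\E\psi(t\zeta)$ and $t=\|Y\|_2$. The function $y\mapsto(\sqrt y-1)_+^2$ is convex, so Lemma~\ref{lem:convex} and the triangle inequality give $J(Y)\le h(t)-(t-s_0)_+^2$.

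It remains to maximize this bound over $t$. Gaussian integration by parts gives $h'(t)=2t\Pr[|\zeta|>1/t]$. So the bound increases for $t\le s_0$, and for $t\ge s_0$ its derivative is $2\big(s_0-t\Pr[|\zeta|\le1/t]\big)$. The function $t\Pr[|\zeta|\le1/t]$ is increasing and equals $s_0$ at $t=1/a=2s_0$. The maximum is therefore
\[
h(1/a)-s_0^2=\frac1{a^2}\Big(\frac{1+a^2}{2}-2a\phi(a)\Big)-s_0^2=s_0^2-\rho^2=\nu.\qedhere
\]
\end{proof}

\section{From Two-Sided Optimization to Robust Learning Algorithms}\label{sec:learn}

Our main algorithmic result is the following.

\begin{theorem}\label{thm:learn}
For every constant $\gamma>\gamma^*$, and in particular for $\gamma=1.51$, degree-$2$ PTFs are $\gamma$-approximately robustly learnable.
\end{theorem}

The learner searches among the polynomials whose robustness it can verify. The target itself need not be one of them. The next definition records what is needed instead.

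\begin{definition}[Complete certificates]
A \emph{certificate at radius $r$} for degree $d$ is a function $\Gamma(g;x,y)$ that is concave in the coefficients of $g$, is computable to $p$ bits in time polynomial in $p$ and the input length, and satisfies
\[
\Gamma(g;x,y)\le\min_{z\in B(r)}y\,g(x+z).
\]
It is \emph{complete at radius $\delta'$} if the following holds for every sample $(x_i,y_i)_{i\in[m]}$. Whenever $y_if\ge1$ on $x_i+B(\delta')$ for all $i$, there is a $g$ with $\|g\|\le2^{\poly}(1+\|f\|)$ and $\Gamma(g;x_i,y_i)\ge1$ for all $i$. Here $f$ and $g$ have degree at most $d$.
\end{definition}

\begin{figure}[h]
\centering
\fbox{\parbox{0.95\textwidth}{
\begin{enumerate}
\item Draw $(x_1,y_1),\dots,(x_m,y_m)$, with $m$ as in Lemma~\ref{lem:vc}.
\item Maximize the concave function $\min_i\Gamma(g;x_i,y_i)$ over polynomials $g$ of degree at most $d$ with $\|g\|\le2^{\poly}$, up to additive error $1/4$.
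\item Evaluate the objective at the resulting $g$ to within $1/4$. Output $g$ if the estimate is at least $1/2$, and declare failure otherwise.
\end{enumerate}}}
\caption{The learning algorithm for a certificate $\Gamma$.}\label{fig:alg}
\end{figure}

\begin{proposition}\label{prop:cert}
Let $\delta'<\delta$ be rational, and let $\Gamma$ be a certificate at radius $r$ that is complete at radius $\delta'$. The algorithm in Figure~\ref{fig:alg} runs in polynomial time. If some degree-$d$ PTF has zero $\delta$-robust error, then with probability at least $1-\eta$ it outputs $g$ with $\err_{r,D}(g)\le\varepsilon$.
\end{proposition}
\begin{proof}
Let $f_0$ be the target. We may assume $\|f_0\|=1$, replacing the zero polynomial by $1$ if necessary. We first create a margin. Let $h=(\delta-\delta')/d$ and $\mathcal G=\{0,h,\dots,dh\}^n$, and put $f(x)=\sum_{w\in\mathcal G}f_0(x+w)$. Then $\|f\|\le2^{\poly}$, and for $x\in x_i+B(\delta')$ robustness gives
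\[
y_if(x)=\sum_{w\in\mathcal G}|f_0(x+w)|.
\]
Lagrange interpolation on the grid $x+\mathcal G$ writes each coefficient of $f_0$ as a combination of the values $f_0(x+w)$, with weights of size at most $((1+\|x\|_\infty+dh)/h)^{nd}$. Hence $y_if(x)\ge2^{-\poly}$.

After rescaling $f$, completeness provides a $g$ with $\|g\|\le2^{\poly}$ and objective value at least $1$. Step 2 takes polynomial time by the ellipsoid method \cite[Theorem 4.3.13]{GLS}, and its result passes the test in Step 3. A polynomial that passes has $y_ig>0$ on $x_i+B(r)$ for all $i$, so Lemma~\ref{lem:vc} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
We may assume that $\gamma$ is rational. Fix a rational $\gamma'\in(\gamma^*,\gamma)$, and set $r=\delta/\gamma$ and $\delta'=\gamma'r$. Define
\begin{equation}\label{eq:cert}
\Gamma_r(g;x,y)=y\,g(x)-\sdp_r\big(-\tfrac y2\nabla^2g(x),\,-y\nabla g(x)\big).
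\end{equation}
For degree $2$ this is a certificate at radius $r$, because $\sdp_r$ is convex and $\sdp_r\ge\opt_r$. By Proposition~\ref{prop:cert} it suffices to show that it is complete at radius $\delta'$.

If all labels equal $y$, take the constant $g=y$. Otherwise let $f$ have quadratic part $x^TAx$ and satisfy $y_if\ge1$ on $x_i+B(\delta')$. For a positive example $x_i$ and a negative example $x_j$, inequality~\eqref{eq:gap} gives
\begin{align*}
\Gamma_r(f;x_i,1)+\Gamma_r(f;x_j,-1)
&=f(x_i)-f(x_j)-\tW_r\big(A,\nabla f(x_j),-\nabla f(x_i)\big)\\
&\ge f(x_i)-f(x_j)-W_{\delta'}\big(A,\nabla f(x_j),-\nabla f(x_i)\big)\\
&=\min_{z\in B(\delta')}f(x_i+z)-\max_{z\in B(\delta')}f(x_j+z)\ \ge\ 2 .
\end{align*}
Let $a_+$ and $a_-$ be the least values of $\Gamma_r(f;\cdot)$ on the positive and on the negative examples. We have shown that $a_++a_-\ge2$. Put $g=f+\theta$ with $\theta=(a_--a_+)/2$. Then $|\theta|\le2^{\poly}\|f\|$, and for every $i$,
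\[
\Gamma_r(g;x_i,y_i)=\Gamma_r(f;x_i,y_i)+y_i\theta\ge\frac{a_++a_-}{2}\ge1.\qedhere
\]
\end{proof}

\begin{remark}[The lower bound of~\cite{ADV}]\label{rem:error}
On a given sample our algorithm is deterministic and outputs only verified classifiers. It therefore distinguishes samples that admit a $\delta$-robust degree-$2$ PTF from samples that admit no $(\delta/1.51)$-robust one. Theorems 6.1 and 6.3 of~\cite{ADV} assert that this is hard even for a gap of the order of the square root of the inapproximability factor of Quadratic Programming.

The step that fails is their Claim 6.6. It assumes $\max_{x\in\{\pm1\}^n}x^TAx<s$, sets $\delta=1/s$, and asserts that $x^TAx-z$ is $\delta$-robust at both $((\mathbf0,2\delta),-1)$ and $((\mathbf0,-2\delta),+1)$. The second example requires a \emph{lower} bound on $x^TAx$, which the assumption does not supply. For instance, take $A=11(I-\mathbf1\mathbf1^T)$, $s=11n+1$ and $n\ge10$. At $x=\delta\mathbf1$ and $z=-2\delta$ the polynomial equals $2\delta-11n(n-1)\delta^2<0$. Their hardness result for $\gamma=1$ uses a different reduction, to which this objection does not apply.
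\end{remark}

\section{Computational Intractability below the Threshold}\label{sec:hard}

We now show that the constant in Theorem~\ref{thm:learn} cannot be lowered.

\begin{theorem}\label{thm:hard}
Let $1\le\gamma<\gamma^*$. Unless $NP=RP$, degree-$2$ PTFs are not $\gamma$-approximately robustly learnable, even for the fixed error $\varepsilon=1/100$.
\end{theorem}

Increasing $\gamma$ only makes learning easier, so we assume that $\gamma$ is rational. The first ingredient is the hardness of the two-sided problem. Its proof is in Appendix~\ref{app:ug}.

\begin{proposition}\label{prop:ug}
For $1\le\gamma<\gamma^*$ there are rational constants $0<s<c$ and a polynomial time map from Boolean formulas to rational triples $(A,b,b')$ such that
\begin{itemize}
\item \textsc{Yes:} if the formula is satisfiable, then $W_1(A,b,b')\ge c$;
\item \textsc{No:} if it is unsatisfiable, then $W_\gamma(A,b,b')\le s$.
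\end{itemize}
\end{proposition}

A reduction cannot check whether the learner's output is robust, so it has to read the answer from the coefficients. We let $k$ triples compete to explain the same data, and show that a robust hypothesis must put noticeable weight on the one of small value.

\begin{lemma}\label{lem:select}
Let $k=\lceil4c/(c-s)\rceil$. From rational triples $(A_j,b_j,b_j')$, $j\in[k]$, one can construct in polynomial time a sampler for a distribution $D$ and a polynomial time map $g\mapsto j(g)\in[k]$ with the following property. Suppose that triple $j^*$ has $W_\gamma\le s$ and that every other triple has $W_1\ge c$. Then
\begin{enumerate}
\item[(a)] some degree-$2$ PTF has zero $\gamma$-robust error on $D$;
\item[(b)] $j(g)\ne j^*$ for every $g$ of degree at most $2$ with $\err_{1,D}(g)\le1/100$.
\end{enumerate}
\end{lemma}

The sampler makes uniform three-way choices, which fair coins simulate with exponentially small error. We prove the theorem from these two statements and then prove the lemma.

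\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that a learner exists. Given formulas $\Phi_1,\dots,\Phi_k$, we show how to discard one so that, if any was satisfiable, a satisfiable one remains. Apply Proposition~\ref{prop:ug} to each $\Psi_j=\bigvee_{l\ne j}\Phi_l$, and apply Lemma~\ref{lem:select} to the resulting triples. Run the learner on $D$ with $\delta=\gamma$ and $\varepsilon=1/100$, stopping it at its time bound. If it returns $g$, discard $\Phi_{j(g)}$, and otherwise discard any formula.

The choice matters only when exactly one formula $\Phi_{j^*}$ is satisfiable. In that case $\Psi_{j^*}$ is unsatisfiable and all other $\Psi_j$ are satisfiable. By Lemma~\ref{lem:select}, $\Phi_{j^*}$ survives with probability at least $1-\eta$.

To decide a formula in $n_0$ variables, keep a list of fewer than $k$ of its restrictions, starting from the formula itself. In each round set the next variable both ways in every member of the list, and then discard members until fewer than $k$ remain. Accept if the final list contains a satisfying assignment. There are at most $kn_0$ calls to the learner. With $\eta=1/(4kn_0)$ we accept a satisfiable formula with probability at least $2/3$, and we never accept an unsatisfiable one. Hence $NP=RP$.
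\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
A point has the form $(w,t)$ with $t\in\R^k$ and $w=(x_1,x_1',\dots,x_k,x_k',u,u')\in\R^N$. The blocks $x_j,x_j'$ have the dimension of $A_j$, and $u,u'$ are scalars. Choose a rational $\kappa\in(0,1]$ such that
\begin{equation}\label{eq:kappa}
\kappa\gamma^2\big(1+2\|b_j\|_1+2\|b_j'\|_1\big)<\frac{c-s}2\qquad\text{for all }j,
\end{equation}
and define the quadratic forms
\[
Q_j(w)=x_j^TA_jx_j-x_j'^TA_jx_j'+\kappa u\,(b_j^Tx_j+b_j'^Tx_j')-\kappa u'\,(b_j^Tx_j'+b_j'^Tx_j).
\]
Let $\bar w$ be $w$ with its primed and unprimed variables exchanged, so that $Q_j(\bar w)=-Q_j(w)$. The four \emph{images} of a labeled example $((w,t),y)$ are $((\pm w,t),y)$ and $((\pm\bar w,-t),-y)$.

Let $H\ge1$ bound the sum of the absolute coefficients of each $Q_j$. Put $E=5H\gamma^2$ and $R=\lceil8N^2E/(\kappa^2(c-s))\rceil$. All these numbers can be taken to have polynomial bit length. The distribution $D$ is given in Figure~\ref{fig:red}.

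\begin{figure}[h]
\centering
\fbox{\parbox{0.95\textwidth}{
\begin{enumerate}
\item With probability $1/8$ take the \emph{test example} $((w_0,t_0),-1)$. Here $w_0$ has $u=1/\kappa$ and all other coordinates zero, and every coordinate of $t_0$ is $-(c+s)/(2\kappa)$.
\item Otherwise draw $v\in\{-1,0,1\}^N$ and $\sigma\in\{\pm1\}$ uniformly. Take the \emph{anchor example} $((Rv,t),\sigma)$ with $\kappa t_j=-R^2Q_j(v)+\sigma ER$ for all $j$.
\item Output a uniformly random one of the four images of the chosen example.
\end{enumerate}}}
\caption{The distribution used in the reduction.}\label{fig:red}
\end{figure}

\smallskip\noindent\textbf{Part (a).}
Let $f(w,t)=Q_{j^*}(w)+\kappa t_{j^*}$. Since $f(-w,t)=f(w,t)$ and $f(\bar w,-t)=-f(w,t)$, it is enough to show that $yf>0$ within distance $\gamma$ of the test example and of each anchor. Within that distance of the test example,
\[
f\le W_\gamma(A_{j^*},b_{j^*},b_{j^*}')+2\kappa\gamma^2\big(\|b_{j^*}\|_1+\|b_{j^*}'\|_1\big)+\kappa\gamma-\frac{c+s}2<0
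\]
by~\eqref{eq:kappa}. At an anchor $f=\sigma ER$, and a perturbation changes $f$ by at most $H(2R\gamma+\gamma^2)+\kappa\gamma\le4HR\gamma^2<ER$.

\smallskip\noindent\textbf{Part (b).}
Given $g$, form
\[
\hat g(w,t)=g(w,t)+g(-w,t)-g(\bar w,-t)-g(-\bar w,-t).
\]
The constant term and all monomials of the types $w_i$, $w_it_j$ and $t_it_j$ cancel. Thus $\hat g=G(w)+\kappa\sum_j\lambda_jt_j$ for a quadratic form $G$. Define $j(g)$ to be an index that minimizes $\lambda_j$.

Suppose that $\err_{1,D}(g)\le1/100$. If $g$ classifies all four images of an example $((w,t),y)$ correctly, then $y\hat g(w,t)>0$; the inequality is strict because two of the images have label $-1$. Each image of the test example has probability at least $1/32$, so $g$ is $1$-robust at all four. Therefore
\begin{equation}\label{eq:test}
\hat g(w_0+z,t_0)<0\qquad\text{whenever }\|z\|_\infty\le1 .
\end{equation}

Call $v$ \emph{good} if $g$ is correct on all eight images of the two anchors built from $v$. The fraction of $v$ that are not good is at most $8\cdot\frac87\cdot\frac1{100}<\frac19$. Let $P=G-\sum_j\lambda_jQ_j$. For a good $v$ and both signs $\sigma$ we have
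\[
\sigma R^2P(v)+ER\sum_j\lambda_j>0 .
\]
In particular $\sum_j\lambda_j>0$. Scale $g$ so that $\sum_j\lambda_j=1$. Then $|P(v)|<E/R$ for every good $v$.

Fix two coordinates $i\ne l$. The settings of the other coordinates partition $\{-1,0,1\}^N$ into grids of nine points, and at least one of these grids is entirely good. Second differences on that grid show that the coefficients of $w_i^2$ and $w_iw_l$ in $P$ have absolute value at most $2E/R$. By the choice of $R$,
\begin{equation}\label{eq:pin}
|P(w)|\le\frac{2N^2E}{R\kappa^2}\le\frac{c-s}4\qquad\text{whenever }\|w\|_\infty\le1/\kappa .
\end{equation}

Now choose $z$ as follows. For each $j\ne j^*$ with $\lambda_j>0$, let its blocks $x_j,x_j'$ be the two maximizers in $W_1(A_j,b_j,b_j')$. Set all other coordinates to zero. Then $Q_j(w_0+z)\ge c$ for these $j$, and $Q_j(w_0+z)=0$ for the rest. By~\eqref{eq:test} and~\eqref{eq:pin},
\[
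0>\hat g(w_0+z,t_0)\ge c\sum_{j\ne j^*}(\lambda_j)_+-\frac{c-s}4-\frac{c+s}2\ge\frac{c-s}4-c\lambda_{j^*}.
\]
So $\lambda_{j^*}>(c-s)/(4c)\ge1/k$. The smallest $\lambda_j$ is at most $1/k$, and hence $j(g)\ne j^*$.
\end{proof}

\begin{remark}
The Unique Games Theorem is used only in Proposition~\ref{prop:ug}. For $A\succeq0$ we have $W_r(A,0,0)=r^2\opt_1(A,0)$, and this quantity is NP-hard to approximate within any factor below $\pi/2$~\cite{BRS}. So for $\gamma<\sqrt{\pi/2}\approx1.253$, Theorem~\ref{thm:hard} does not depend on~\cite{UG}.
\end{remark}

\section{Robust Learning of Degree-3 PTFs}\label{sec:cubic}

The top-degree part of a polynomial is the same around every example. For degree three we exploit this by averaging four translates of the target, in place of shifting its threshold.

\begin{theorem}\label{thm:cubic}
Degree-$3$ PTFs are $O(n^{1/6})$-approximately robustly learnable.
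\end{theorem}

We need two estimates. The first is established in the proof of \cite[Lemma 4.4]{ADV}: for an absolute constant $C$ and all $A,b,r$,
\begin{equation}\label{eq:log}
\sdp_r(A,b)\le\opt_{Cr\sqrt{\log2n}}(A,b).
\end{equation}
The second is a certificate for cubic forms of the same quality as in~\cite{HKPT}, for which we include a short proof. For a cubic form $T$ let $M(T)=\max_{z\in B(1)}|T(z)|$.

\begin{lemma}\label{lem:cubic}
There is a convex function $N(T)$, computable to any precision in polynomial time, with $M(T)\le N(T)\le14\sqrt n\,M(T)$.
\end{lemma}
\begin{proof}
Truncating the rows of a Hadamard matrix gives a list of at most $2n$ vectors $h\in\{\pm1\}^n$ on which $hh^T$ averages to $I$. View $T$ as a symmetric trilinear form, and let $T_h$ be the symmetric matrix with $z^TT_hz=T(h,z,z)$. Put $N(T)=\sqrt n\max_h\tW_1(T_h,0,0)$. For $z\in B(1)$,
\[
|T(z)|\le\sqrt n\,\|T(\cdot,z,z)\|_2\le\sqrt n\max_h|T(h,z,z)|\le N(T).
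\]
Conversely, the identity $6T(h,z,z)=T(h+z)+T(h-z)-2T(h)$ gives $|T(h,z,z)|\le3M(T)$. By~\eqref{eq:gap}, $\tW_1(T_h,0,0)\le6(\gamma^*)^2M(T)\le14M(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
Scale the data so that $\delta=2$. Choose a rational $r=\Theta(n^{-1/6})$ with $Cr\sqrt{\log2n}\le1/5$ and $14\sqrt n\,r^3\le1/60$. Let $g_3$ denote the cubic part of $g$, and let $\Gamma_r$ be as in~\eqref{eq:cert}. By Taylor expansion and Lemma~\ref{lem:cubic}, $\Gamma_r(g;x,y)-r^3N(g_3)$ is a certificate at radius $r$. By Proposition~\ref{prop:cert} it suffices to show that it is complete at radius $1$.

Let $y_if\ge1$ on $x_i+B(1)$ for all $i$. Let $z^*\in B(1)$ attain $M=M(f_3)$, and put
\[
g(x)=\tfrac18\Big(f(x+\tfrac12z^*)+3f(x+\tfrac16z^*)+3f(x-\tfrac16z^*)+f(x-\tfrac12z^*)\Big).
\]
Then $g_3=f_3$ and $\|g\|\le\poly(n)\|f\|$. For $x\in x_i+B(1/2)$, the polynomial $y_if-1$ is nonnegative at the four points above. The sum of these four values with weights $1,3,3,1$ is thus at least the absolute value of their sum with weights $1,-3,3,-1$. The latter sum is a third difference with step $z^*/3$, so its absolute value is $6M/27$. Hence
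\[
y_ig\ge1+M/36\qquad\text{on }x_i+B(1/2).
\]
On $B(1/5)$ we have $|g_3|\le M/125$. So the quadratic Taylor polynomial of $y_ig$ at $x_i$ is at least $1+M/60$ on $x_i+B(1/5)$. By~\eqref{eq:log}, $\Gamma_r(g;x_i,y_i)\ge1+M/60$. Finally $r^3N(g_3)\le M/60$ by Lemma~\ref{lem:cubic}.
\end{proof}

\section{Future Directions}\label{sec:future}

We have located $\gamma^*$ only within $[1.331,1.504]$, and we do not know whether it exceeds $\sqrt{K_G}$. Our lower bound concerns learners that output a degree-$2$ PTF, so a richer hypothesis class might allow a smaller loss. For degree three we have no matching lower bound, and it would be interesting to know whether the exponent $1/6$ can be lowered.

\appendix
\section{Proof of Proposition~\ref{prop:ug}}\label{app:ug}

A unique game consists of a bipartite multigraph, a label set $[L]$, and a permutation $\pi_e$ of $[L]$ for each edge $e=(u,v)$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(v))=\ell(u)$. The value of the game is the largest fraction of edges that one labeling satisfies. We use two known results. The second is the invariance principle, in a qualitative form.

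\begin{fact}[\cite{UG}, conjectured in~\cite{Khot}]\label{fact:ug}
For every $\varepsilon_0\in(0,1/2)$ there are a constant $L$ and a polynomial time reduction from SAT to unique games with $L$ labels. It maps satisfiable formulas to games of value at least $1-\varepsilon_0$, and unsatisfiable formulas to games of value at most $\varepsilon_0$.
\end{fact}

\begin{fact}[{\cite[Theorem 3.20]{MOO}}]\label{fact:inv}
For all $\alpha,\beta\in(0,1/2]$ and $\gamma>0$ there is a $\tau>0$ with the following property. Let $\chi$ be a vector of independent two-valued random variables of mean $0$ and variance $1$, each value having probability at least $\alpha$. Let $P(x)=\sum_T\hat P(T)\prod_{j\in T}x_j$ satisfy $|P(\chi)|\le\gamma$ and
\[
\sum_{T\ni j}(1-\beta)^{2|T|}\hat P(T)^2\le\tau\qquad\text{for all }j.
\]
Then $\E\big(|P((1-\beta)\zeta)|-\gamma\big)_+^2\le\beta^2$, where $\zeta$ is a standard Gaussian vector.
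\end{fact}

\paragraph{The gadget.}
Since $\gamma<\gamma^*$, some triple $(A,b,b')$, of a fixed dimension $q$, has $\tW_1>W_\gamma$. Write $p_1(z)=z^TAz+b^Tz$ and $p_2(z)=-z^TAz+b'^Tz$. Mix the two optimal SDP solutions with a small multiple of $(0,I)$. This gives $(\mu^1,S^1),(\mu^2,S^2)\in\mathcal M(1)$ such that $\Sigma^a=S^a-\mu^a(\mu^a)^T$ is positive definite for $a\in\{1,2\}$, and
\[
V:=\langle A,S^1\rangle+b^T\mu^1-\langle A,S^2\rangle+b'^T\mu^2>W_\gamma(A,b,b').
\]
Below, the constants in $O(\cdot)$ depend only on these data and on $\gamma$. The parameter $\beta>0$ is chosen at the end.

For $i\in[q]$ and $a\in\{1,2\}$, let $\mathcal D_i^a$ be the distribution on $\{\pm1\}$ with mean $\mu_i^a/\sqrt{S_{ii}^a}$. Since $\Sigma^a_{ii}>0$, all its atoms have probability at least some constant $\alpha>0$. Define $\chi_i^a$ by
\[
\sqrt{S_{ii}^a}\;\omega=\mu_i^a+\sqrt{\Sigma_{ii}^a}\;\chi_i^a(\omega),\qquad\omega\in\{\pm1\}.
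\]
It has mean $0$ and variance $1$ under $\mathcal D_i^a$.

A \emph{table} is a tuple $F=(F_1,\dots,F_q)$ of real functions on $\{\pm1\}^{[2]\times[L]}$. We equip the domain of $F_i$ with the product measure in which coordinate $(a,l)$ has law $\mathcal D_i^a$, and expand
\[
F_i(\omega)=\sum_{T\subseteq[2]\times[L]}\hat F_i(T)\prod_{(a,l)\in T}\chi_i^a(\omega_{a,l}).
\]
Let $\zeta^{a,l}\in\R^q$ be independent centered Gaussian vectors with $\E\,\zeta_i^{a,l}\zeta_j^{a,l}=\Sigma_{ij}^a/\sqrt{\Sigma_{ii}^a\Sigma_{jj}^a}$. Associate with $F$ the random vector $Z(F)\in\R^q$ given by
\[
Z_i(F)=\sum_T(1-\beta)^{|T|}\hat F_i(T)\prod_{(a,l)\in T}\zeta_i^{a,l}.
\]
The map $F\mapsto Z(F)$ is linear, and $\|Z_i(F)\|_2\le\|F_i\|_\infty$ by Parseval's identity. We also note that, by Cauchy--Schwarz, random vectors $Z,Z'$ with second moments $O(1)$ satisfy
\begin{equation}\label{eq:lip}
|\E p_a(Z)-\E p_a(Z')|=O\big(\max_i\|Z_i-Z_i'\|_2\big).
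\end{equation}

\paragraph{The reduction.}
Take a game from Fact~\ref{fact:ug}. Throughout, $e=(u,v)$ is a uniformly random edge. The variables of the new instance are the entries of one table $F^v$ for each right vertex $v$. For a left vertex $u$ define
\[
F^u(\omega)=\E\big[F^v(\omega\circ\pi_e)\mid u\big],\qquad\text{where }(\omega\circ\pi)_{a,l}=\omega_{a,\pi(l)}.
\]
The new triple $(\mathbf A,\mathbf b,\mathbf b')$ consists of the quadratic form $\E[Z(F^u)^TAZ(F^u)]$ and the linear forms $\E[b^TZ(F^u)]$ and $\E[b'^TZ(F^u)]$. The expectations are over $u$ and the Gaussians. Thus
\[
W_r(\mathbf A,\mathbf b,\mathbf b')=\sum_{a=1}^2\max\ \E\,p_a(Z(F^u)),
\]
where each maximum is taken separately over families $(F^v)$ with entries in $[-r,r]$.

\paragraph{\textsc{Yes} case.}
Let $\ell$ satisfy a $1-\varepsilon_0$ fraction of the edges, and fix $a\in\{1,2\}$. Let $\Delta^l$ be the table with $\Delta_i^l(\omega)=\sqrt{S_{ii}^a}\,\omega_{a,l}$. Its entries lie in $[-1,1]$, and $Z(\Delta^l)$ has mean $\mu^a$ and covariance $(1-\beta)^2\Sigma^a$. Set $F^v=\Delta^{\ell(v)}$. If an $\varepsilon_u$ fraction of the edges at $u$ is violated, then $F^u$ differs from $\Delta^{\ell(u)}$ by at most $2\varepsilon_u$ in each entry. Since $\E\varepsilon_u\le\varepsilon_0$, applying~\eqref{eq:lip} and summing over $a$ gives
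\begin{equation}\label{eq:yes}
W_1(\mathbf A,\mathbf b,\mathbf b')\ge V-O(\beta+\varepsilon_0).
\end{equation}

\paragraph{\textsc{No} case.}
Let the tables $F^v$ have entries in $[-\gamma,\gamma]$. Then so do the tables $F^u$. Define
\[
I_l(F)=\sum_{i,a}\ \sum_{T\ni(a,l)}(1-\beta)^{2|T|}\hat F_i(T)^2 .
\]
This is convex in $F$. Since $j(1-\beta)^{2j}\le1/\beta$ for all $j\ge0$, each of our tables has $\sum_lI_l(F)\le K:=q\gamma^2/\beta$. Take $\tau$ from Fact~\ref{fact:inv}, and call $u$ \emph{influential} if $I_l(F^u)>\tau$ for some $l$.

Label each influential $u$ by such an $l$. Label each $v$ by a uniformly random element of $\{l':I_{l'}(F^v)\ge\tau/2\}$, a set of size at most $2K/\tau$. Vertices for which this gives no label are labeled arbitrarily. Permuting labels preserves the product measures, so for an influential $u$ with label $l$, convexity gives $\E[I_{\pi_e^{-1}(l)}(F^v)\mid u]>\tau$. Hence $I_{\pi_e^{-1}(l)}(F^v)\ge\tau/2$ on at least a $\tau/(2K)$ fraction of the edges at $u$. Each of these edges is satisfied with probability at least $\tau/(2K)$. As the game has value at most $\varepsilon_0$,
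\[
\Pr[u\text{ is influential}]\le4K^2\varepsilon_0/\tau^2 .
\]

If $u$ is not influential, Fact~\ref{fact:inv} applies to each $F_i^u$, since for fixed $i$ the variables $\zeta_i^{a,l}$ are independent standard Gaussians. So $Z_i(F^u)$ is within $L_2$ distance $\beta$ of its truncation to $[-\gamma,\gamma]$. The truncated vector lies in $B(\gamma)$, and~\eqref{eq:lip} gives $\E[p_a(Z(F^u))\mid u]\le\max_{B(\gamma)}p_a+O(\beta)$. If $u$ is influential, this expectation is still $O(1)$. Summing over $a$,
\begin{equation}\label{eq:no}
W_\gamma(\mathbf A,\mathbf b,\mathbf b')\le W_\gamma(A,b,b')+O\big(\beta+K^2\varepsilon_0/\tau^2\big).
\end{equation}

\paragraph{Choice of parameters.}
The three forms $\E[Z(F)^TAZ(F)]$, $\E[b^TZ(F)]$ and $\E[b'^TZ(F)]$ in the entries of a single table have a constant number of coefficients, which do not depend on the game. Replace them by fixed rational forms that differ from them by at most $\beta$ on all tables with entries in $[-\gamma,\gamma]$. This preserves~\eqref{eq:yes} and~\eqref{eq:no}, and makes $(\mathbf A,\mathbf b,\mathbf b')$ rational and computable in polynomial time.

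Recall that $V>W_\gamma(A,b,b')\ge0$. Choose $\beta$ small, which fixes $K$ and $\tau$, and then choose $\varepsilon_0$ small, so that the right side of~\eqref{eq:yes} exceeds that of~\eqref{eq:no}. Any rationals $s<c$ strictly between these two values satisfy the proposition.\qed

\end{document}
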